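\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}
\numberwithin{thm}{subsection}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\begin{frontmatter}

\title{A sharp projection inequality and shortest supports of multivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the squared outer measures of the projections of any set $A\subseteq\R^k$ onto the $d$-dimensional coordinate subspaces add up to at most $(6^d/d!)\,\HH^d(A)^2$, where $\HH^d$ is unnormalized Hausdorff measure. Supports of copulas show that no smaller constant works for all $k$. We also prove that the least length of the support of a $k$-copula equals the least diameter of such a support. This number is $1$ for $k\le 3$, exceeds $1$ for $k\ge5$, and equals $\sqrt{k/6}+O(k^{-1/2})$.
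\end{abstract}

\end{frontmatter}

\section{Introduction}

The support of a copula projects onto a whole unit interval on every axis, so it cannot be very small. Ruankong and Sumetkijakan \cite{RS} studied this through $d$-essential closures, which record the points near which a set has a $d$-dimensional coordinate projection of positive outer measure. They showed that every support is $1$-essentially closed, and they bounded from below the local Hausdorff dimension of certain supports under complete dependence. The possible dimensions of supports are studied in \cite{FNR,TF}, and recently in \cite{DFT} for $k$-copulas whose $(k-1)$-dimensional margins are uniform.

We ask the quantitative question behind essential closures: \emph{how much Hausdorff measure do the coordinate projections of a set force it to have? In particular, how short can the support of a $k$-copula be?} For rectifiable sets the answer is the Pythagorean inequality \cite[3.2.27]{Federer}, by which no rectifiable support is shorter than the diagonal of the cube, of length $\sqrt k$. That inequality fails for general sets, as has long been known in the plane. Dont \cite{Dont} discusses the length of closed subsets of the square with two full projections, and Foran \cite{Foran} showed that the lower limit for the length of the graph of a Baire one bijection of $[0,1]$ is $1$. In $\R^k$, estimating each projection separately gives an inequality that is weaker than the Pythagorean one by the factor $\binom kd$. We know of no earlier bound that is independent of $k$.

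Our main result is such a bound, with its best constant. Let $\pi_I$ be the projection onto the coordinates in $I$, let $\lambda_d^*$ be Lebesgue outer measure, and let $\HH^d$ be unnormalized Hausdorff measure. Then every set $A\subseteq\R^k$ satisfies
\begin{equation}\label{eq:intro}
\sum_{|I|=d}\lambda_d^*(\pi_I(A))^2\le\frac{6^d}{d!}\,\HH^d(A)^2\qquad(1\le d\le k),
\end{equation}
and for each $d$ no smaller constant works for all $k$ (Theorem \ref{main} and Corollary \ref{sharp}). For length, then, dropping rectifiability changes the constant from $1$ to exactly $6$. The sets that prove sharpness are supports of copulas in which any $d$ variables are independent and determine the rest.

For $d=1$ we obtain more. The least length $\ell_k$ of the support of a $k$-copula is attained, and it equals the least diameter of such a support (Theorem \ref{lendiam}). The planar value $1$ persists for $k=3$ and is impossible for $k\ge5$; we do not decide the case $k=4$. For all large $k$, the number $\ell_k^2$ lies between $(k+1)/6$ and $k/6+3$ (Theorem \ref{values}). Finally, a typical $k$-copula, in the sense of Baire category, is normalized length measure on a Borel set of length $\ell_k$.

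Section 2 fixes notation and recalls two variance bounds. Section 3 describes the copulas used in the constructions and proves the main results. Section 4 verifies the basic properties of these copulas.

\section{Preliminaries}

\subsection{Multivariate copulas and Hausdorff measures}

Throughout, $1\le d\le k$ are integers and distances are Euclidean. For $I\subseteq\{1,\dots,k\}$ we put $\pi_I(x)=(x_i)_{i\in I}$, and $\mu^I$ denotes the image of a Borel measure $\mu$ under $\pi_I$. Lebesgue measure in dimension $d$ is $\lambda_d$.

\begin{defn}
A \emph{$k$-copula} $C$ is the joint distribution function of random variables $X_1,\dots,X_k$, each uniform on $[0,1]$. Their joint law is denoted by $V_C$, and its closed support by $\supp C$. We call $C$ \emph{$d$-independent} if any $d$ of the variables are independent. We call $C$ \emph{$d$-determined} if the whole vector is almost surely a Borel function of any $d$ of them.
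\end{defn}

Every copula is $1$-independent, and being $1$-determined means mutual complete dependence. The $k$-copulas form a compact space under uniform convergence, which is equivalent to weak convergence of the measures $V_C$.

\begin{defn}
The \emph{Hausdorff measure} of $A\subseteq\R^k$ is
\[
\HH^d(A)=\lim_{\delta\downarrow0}\ \inf\Big\{\sum_j(\diam E_j)^d\colon A\subseteq\bigcup_{j=1}^\infty E_j,\ \diam E_j\le\delta\Big\}.
\]
We call $\HH^1(A)$ the \emph{length} of $A$.
\end{defn}

The sets $E_j$ may be taken all closed or all open, and every set lies in a Borel set of the same Hausdorff measure. Since $\pi_I(E)$ lies in a cube of side $\diam E$, we have $\lambda_d^*(\pi_I(A))\le\HH^d(A)$ when $|I|=d$.

Suppose that a Borel set $A$ of finite measure is \emph{rectifiable}, that is, covered by countably many Lipschitz images of $\R^d$. Then by \cite[3.2.27]{Federer},
\begin{equation}\label{eq:rect}
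\sum_{|I|=d}\lambda_d(\pi_I(A))^2\le\alpha_d^2\,\HH^d(A)^2,
\end{equation}
where $\alpha_d$ is the volume of a $d$-dimensional ball of diameter $1$. In particular $\alpha_1=1$.

\begin{ex}\label{ex:plane}
Let $L=\{(0,1),(1,3),(2,0),(3,2)\}$ and let $S$ consist of the sums $\sum_{n\ge1}4^{-n}z_n$ with $z_n\in L$. Both projections of $S$ equal $[0,1]$. For each $n$, the set $S$ is covered by $4^n$ sets of diameter $4^{-n}\sqrt{10}/3$. Hence $\HH^1(S)\le\sqrt{10}/3<\sqrt2$, and \eqref{eq:rect} fails for $S$.
\end{ex}

\subsection{Two variance bounds}

The first bound is a variance form of Jung's theorem.

\begin{thm}[Lim and McCann {\cite[Theorem 1.10]{LM}}]\label{jung}
Let $X$ be a random vector in $\R^k$ whose support has diameter at most $D$, where $D>0$. Then
\[
\sum_{i=1}^k\Var X_i\le\frac{k}{2k+2}\,D^2.
\]
Equality holds only if $X$ is uniformly distributed on the vertices of a regular simplex.
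\end{thm}

The second bound is classical. If a bounded real random variable $Y$ has a density at most $1/a$, then
\begin{equation}\label{eq:var}
\Var Y=\int_0^\infty 2t\,P(|Y-EY|>t)\,dt\ge\int_0^{a/2}2t\Big(1-\frac{2t}a\Big)dt=\frac{a^2}{12}.
\end{equation}

\section{Array copulas and the main results}

\subsection{Array copulas}

The construction below generalizes Example \ref{ex:plane}. It is a version of the iterated constructions in \cite{FNR,TF,DFT}, in which the pattern may change from one scale to the next.

\begin{defn}
Let $q\ge2$. A \emph{$(q,d)$-array} is a set $L\subseteq\{0,\dots,q-1\}^k$ that is mapped bijectively onto $\{0,\dots,q-1\}^d$ by every $\pi_I$ with $|I|=d$. Its \emph{spread} is $\Delta(L)=\diam L/(q-1)$.
\end{defn}

These are the orthogonal arrays of strength $d$ and index one. For $d=1$ they are the Latin hypercube designs.

\begin{defn}
For each $n\ge1$ let $L_n$ be a $(q_n,d)$-array, and put $Q_n=q_1\cdots q_n$. Let $Z_1,Z_2,\dots$ be independent, with $Z_n$ uniform on $L_n$. The \emph{array copula} of the sequence $(L_n)$ is the distribution function of $X=\sum_{n\ge1}Z_n/Q_n$.
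\end{defn}

We postpone the proof of the next proposition to Section 4.

\begin{prop}\label{array}
The array copula $C$ of a sequence of $(q_n,d)$-arrays $L_n$ has these properties.
\begin{enumerate}
\item $C$ is a $d$-independent $k$-copula.
\item $C$ is $d$-determined.
\item $\supp C=\{\sum_n z_n/Q_n\colon z_n\in L_n\}$.
\item $\diam\supp C\le\sup_n\Delta(L_n)$.
\item $\HH^d(\supp C)\le\limsup_n\Delta(L_n)^d$.
\end{enumerate}
\end{prop}

\subsection{The projection inequality}

Put
\[
c_{k,d}=\frac{6^d}{d!}\cdot\frac{k+1-d}{k+1}.
\]
We first prove an inequality for measures, in which the diameter takes the place of Hausdorff measure.

\begin{lemma}\label{key}
Let $\nu$ be a probability measure on $\R^k$ whose support has diameter at most $D<\infty$. Let $a_I\ge0$ be numbers such that $a_I\nu^I\le\lambda_d$ whenever $|I|=d$. Then
\[
\sum_{|I|=d}a_I^2\le c_{k,d}\,D^{2d}.
\]
\end{lemma}

\begin{proof}
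If $D=0$, then $\nu$ is a point mass and all $a_I$ vanish. Let $D>0$ and let $X$ have law $\nu$. We use induction on $d$, for all $k\ge d$ at once. For $d=1$, \eqref{eq:var} and Theorem \ref{jung} give
\[
\sum_i a_{\{i\}}^2\le12\sum_i\Var X_i\le\frac{6k}{k+1}D^2=c_{k,1}D^2.
\]

Let $d\ge2$. Define $b_j\ge0$ and $M>0$ by
\[
b_j^2=\sum_{|I|=d,\ j\in I}a_I^2,\qquad M^2=c_{k-1,d-1}D^{2d-2}.
\]
We claim that
\begin{equation}\label{eq:claim}
(b_j/M)\,\nu^{\{j\}}\le\lambda_1\qquad(j=1,\dots,k).
\end{equation}
Fix $j$. We may assume $b_j>0$. Then some $\nu^I$ with $j\in I$ is absolutely continuous, so $X_j$ has a density $f$. Let $\nu_y$ be the conditional law of $(X_i)_{i\ne j}$ given $X_j=y$. For almost every $y$ with $f(y)>0$, it is concentrated on a section of the support of $\nu$, so its own support has diameter at most $D$.

Let $|I|=d$, $j\in I$ and $J=I\setminus\{j\}$. For every Borel set $T\subseteq\R$ and every half-open dyadic cube $R\subseteq\R^{J}$,
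\[
a_I\int_T f(y)\,\nu_y^J(R)\,dy=a_I\,\nu^I(T\times R)\le\lambda_1(T)\,\lambda_{d-1}(R).
\]
There are countably many pairs $(I,R)$. Hence, for almost every $y$, we have $a_If(y)\nu_y^J(R)\le\lambda_{d-1}(R)$ for all of them. For such $y$ the inequality extends to open sets, which are disjoint unions of dyadic cubes, and then to Borel sets by outer regularity.

The induction hypothesis, applied to $\nu_y$ on $\R^{k-1}$ with the numbers $a_If(y)$, now gives $f(y)^2b_j^2\le M^2$ for almost every $y$. This proves \eqref{eq:claim}.

Finally, apply the case $d=1$ to \eqref{eq:claim}:
\[
d\sum_{|I|=d}a_I^2=\sum_jb_j^2\le c_{k,1}D^2M^2=c_{k,1}\,c_{k-1,d-1}\,D^{2d}=d\,c_{k,d}\,D^{2d}.\qedhere
\]
\end{proof}

Different parts of a set may account for different projections. To apply the lemma, we cut the set into pieces on which the contributions to all projections are nearly proportional to one measure.

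\begin{thm}\label{main}
For every set $A\subseteq\R^k$,
\[
\sum_{|I|=d}\lambda_d^*(\pi_I(A))^2\le c_{k,d}\,\HH^d(A)^2.
\]
\end{thm}

\begin{proof}
We may assume that $\HH^d(A)<\infty$ and, after enlarging $A$, that $A$ is Borel. Each $\pi_I(A)$ is then analytic, hence Lebesgue measurable, and has finite measure. By the Jankov--von Neumann theorem \cite[18.1 and 21.10]{Kechris}, there is a Lebesgue measurable map $s_I\colon\pi_I(A)\to A$ such that $\pi_I\circ s_I$ is the identity. Define a finite Borel measure by $\mu_I(E)=\lambda_d(s_I^{-1}(E))$. Then
\[
\mu_I(A)=\lambda_d(\pi_I(A)),\qquad(\mu_I)^I\le\lambda_d.
\]
Let $\rho=\sum_{|I|=d}\mu_I$, and let $g_I\colon\R^k\to[0,1]$ be a Borel density of $\mu_I$ with respect to $\rho$.

Fix $n\ge1$. The vector $(\lfloor ng_I(x)\rfloor/n)_{|I|=d}$ takes finitely many values $\theta=(\theta_I)$. Let $A_\theta$ be the Borel set of those $x\in A$ at which it equals $\theta$.

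Let $E$ be a compact set with $m=\rho(A_\theta\cap E)>0$, and let $\nu$ be the restriction of $\rho/m$ to $A_\theta\cap E$. Since $\theta_I\le g_I$ on $A_\theta$, we have $m\theta_I\nu\le\mu_I$, and therefore $m\theta_I\nu^I\le\lambda_d$. By Lemma \ref{key},
\[
|\theta|\,\rho(A_\theta\cap E)\le\sqrt{c_{k,d}}\,(\diam E)^d,
\]
where $|\theta|$ is the Euclidean norm. This also holds when $m=0$. Summing over covers of $A_\theta$ by compact sets gives $|\theta|\,\rho(A_\theta)\le\sqrt{c_{k,d}}\,\HH^d(A_\theta)$.

The sets $A_\theta$ form a Borel partition of $A$, so the triangle inequality yields
\[
\Big|\sum_\theta\rho(A_\theta)\,\theta\Big|\le\sqrt{c_{k,d}}\,\HH^d(A).
\]
The $I$-th entry of the vector on the left is $\int_A\lfloor ng_I\rfloor/n\,d\rho$. As $n\to\infty$, it tends to $\mu_I(A)=\lambda_d(\pi_I(A))$.
\end{proof}

Since $c_{k,d}<6^d/d!$, this proves \eqref{eq:intro}. We turn to the sharpness of the constant.

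\subsection{Supports of $d$-independent copulas}

\begin{thm}\label{indep}
Every $d$-independent $k$-copula $C$ and every Borel set $A$ satisfy
\begin{equation}\label{eq:lower}
\HH^d(A)\ge\Big(\frac{(k+1)k\cdots(k-d+2)}{6^d}\Big)^{1/2}V_C(A),
\end{equation}
where the numerator has $d$ factors. On the other hand, there is a $d$-independent and $d$-determined $k$-copula $C$ with
\begin{equation}\label{eq:upper}
\HH^d(\supp C)\le\Big(\frac k6+1+\sqrt{dk\log(2k)}\Big)^{d/2}.
\end{equation}
\end{thm}

\begin{proof}
If $|I|=d$, then $V_C^I$ is Lebesgue measure on $[0,1]^d$, so $V_C(A)\le\lambda_d^*(\pi_I(A))$. Theorem \ref{main} gives $\binom kdV_C(A)^2\le c_{k,d}\HH^d(A)^2$, which is \eqref{eq:lower}.

For \eqref{eq:upper} we take Bush's polynomial array \cite{Bush} and relabel its symbols at random, as in \cite{Owen}. By Bertrand's postulate there is a prime $q$ with $k<q\le2k$. Let $\sigma_1,\dots,\sigma_k$ be independent uniformly random bijections from the field $\mathbb F_q$ to $\{0,\dots,q-1\}$. For a polynomial $u$ over $\mathbb F_q$ of degree less than $d$, put
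\[
z(u)=\big(\sigma_1(u(1)),\dots,\sigma_k(u(k))\big).
\]
By Lagrange interpolation, the $q^d$ points $z(u)$ form a $(q,d)$-array $L$.

Fix $u\ne v$. The variables $Y_i=(z_i(u)-z_i(v))^2/(q-1)^2$ are independent and lie in $[0,1]$. If $u(i)=v(i)$, then $Y_i=0$. Otherwise $(z_i(u),z_i(v))$ is a uniformly random pair of distinct symbols, and
\[
EY_i=\frac{q(q+1)}{6(q-1)^2}=\frac16+\frac1{2(q-1)}+\frac1{3(q-1)^2}\le\frac16+\frac1k.
\]
Hoeffding's inequality \cite{Hoeffding} states that $\sum_iY_i$ exceeds its mean by $t$ or more with probability at most $e^{-2t^2/k}$. For $t=\sqrt{dk\log q}$ this bound is $q^{-2d}$, and there are fewer than $q^{2d}$ pairs $u\neq v$. Hence some choice of the bijections gives
\[
\Delta(L)^2\le\frac k6+1+\sqrt{dk\log(2k)}.
\]
Now apply Proposition \ref{array} with $L_n=L$ for all $n$.
\end{proof}

\begin{cor}\label{sharp}
Fix $d\ge1$. As $k\to\infty$, the infimum of $\HH^d(\supp C)$ over all $d$-independent $k$-copulas is $(1+o(1))(k/6)^{d/2}$. Moreover, $6^d/d!$ is the least constant for which \eqref{eq:intro} holds for all $k$, even among supports of $d$-determined copulas.
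\end{cor}

\begin{proof}
The first statement follows from \eqref{eq:lower} with $A=\supp C$ and from \eqref{eq:upper}. For the supports in \eqref{eq:upper}, the left side of \eqref{eq:intro} is $\binom kd=(1+o(1))k^d/d!$, while $\HH^d(\supp C)^2=(1+o(1))k^d/6^d$.
\end{proof}

\begin{rem}
Projection onto the first $k$ coordinates does not increase $\HH^d$. Letting $k\to\infty$, we see that \eqref{eq:intro} holds for every subset of a real separable Hilbert space with a given orthonormal basis. In infinite dimension its constant is optimal.
\end{rem}

\subsection{Shortest supports}

For $d=1$ the problem can be reduced exactly, in each dimension, to a problem about diameters. Define
\[
\ell_k=\min\{\diam\supp C\colon C\text{ is a $k$-copula}\}.
\]
The minimum exists by compactness. Indeed, if $C_n\to C$, then every point of $\supp C$ is a limit of points of $\supp C_n$, so the diameter is lower semicontinuous. Clearly $\ell_k\ge1$.

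The next lemma is the usual approximation of a copula by ranks.

\begin{lemma}\label{ranks}
For every $k$-copula $C$ there are $(q,1)$-arrays $L_q$, $q\ge2$, such that $\limsup_q\Delta(L_q)\le\diam\supp C$ and the uniform distribution on $L_q/q$ converges weakly to $V_C$.
\end{lemma}

\begin{proof}
Let $X^1,X^2,\dots$ be independent with law $V_C$. Almost surely they lie in $\supp C$, have no ties in any coordinate, and have empirical measures converging weakly to $V_C$. For $a\le q$, let $z^a_i$ be the number of $b\le q$ with $X_i^b<X_i^a$. The points $z^1,\dots,z^q$ form a $(q,1)$-array $L_q$. By the Glivenko--Cantelli theorem in each coordinate, $\max_{a\le q}|z^a/q-X^a|\to0$ almost surely. Both assertions follow.
\end{proof}

\begin{thm}\label{lendiam}
The least length of the support of a $k$-copula is $\ell_k$. More precisely:
\begin{enumerate}
\item $\HH^1(A)\ge\ell_kV_C(A)$ for every $k$-copula $C$ and every Borel set $A$.
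\item Some $1$-determined $k$-copula has a support of length $\ell_k$.
\item If $A$ is Borel, $V_C(A)=1$ and $\HH^1(A)=\ell_k$, then $V_C$ is the restriction of $\HH^1/\ell_k$ to $A$. Hence $C$ is the only copula concentrated on $A$, and it is an extreme point of the set of $k$-copulas.
\end{enumerate}
\end{thm}

\begin{proof}
1. Let $E$ be compact with $m=V_C(E)>0$. Let the law of $Y$ be the restriction of $V_C/m$ to $E$. The distribution function $F_i$ of $Y_i$ is Lipschitz with constant $1/m$. So the map $F(x)=(F_1(x_1),\dots,F_k(x_k))$ is also Lipschitz with constant $1/m$, and each $F_i(Y_i)$ is uniform on $[0,1]$. Thus $F(Y)$ defines a copula with support in $F(E)$, and
\[
\ell_k\le\diam F(E)\le\frac{\diam E}{m}.
\]
Hence $\ell_kV_C(E)\le\diam E$ for every compact $E$. Sum this over covers of $A$.

2. Apply Lemma \ref{ranks} to a copula whose support has diameter $\ell_k$, and let $C$ be the array copula of the resulting sequence. By Proposition \ref{array}, $C$ is $1$-determined and $\HH^1(\supp C)\le\ell_k$. Part 1 gives equality.

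3. For a Borel set $B\subseteq A$, apply part 1 to $B$ and to $A\setminus B$. The two inequalities add up to an equality, so $\HH^1(B)=\ell_kV_C(B)$. Thus $A$ determines $C$. If $C$ is the average of two copulas, then both are concentrated on $A$, so both equal $C$.
\end{proof}

\begin{thm}\label{values}
The numbers $\ell_k$ satisfy the following.
\begin{enumerate}
\item $\ell_1=\ell_2=\ell_3=1$.
\item $\ell_k^2>(k+1)/6$ for every $k$. In particular, $\ell_k>1$ for $k\ge5$.
\item $\ell_{k+m}^2\le\ell_k^2+\ell_m^2$ for all $k$ and $m$.
\item $\ell_k^2\le k/6+1$ if $2k+1$ is prime, and $\ell_k^2\le k/6+3$ for all sufficiently large $k$.
\end{enumerate}
Consequently, $\ell_k=\sqrt{k/6}+O(k^{-1/2})$.
\end{thm}

\begin{proof}
1. By Archimedes' theorem, the uniform distribution on the sphere inscribed in $[0,1]^3$ has uniform margins. This is the spherical copula of \cite{PW}, and its support has diameter $1$. Deleting coordinates settles $k<3$.

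2. A copula whose support has diameter $\ell_k$ has no atoms, and its coordinates have variance $1/12$. So Theorem \ref{jung} gives $k/12<k\ell_k^2/(2k+2)$.

3. Take the product of two minimizing measures.

4. Let $p=2k+1$ be prime. By part 1, and since $9$ is not prime, we may assume $k\ge5$. Let $\|t\|$ be the distance from $t$ to the nearest integer, and put
\[
z(a)=\big(p\,\|aj/p\|-1\big)_{j=1}^k\qquad(a=1,\dots,k).
\]
Multiplication by $j$ permutes the nonzero residues modulo $p$ taken up to sign. Hence these points form a $(k,1)$-array $L$. This array, and the idea of studying it by Fourier series, come from Wang, Xiao and Xu \cite{WXX}, whose aim was to make the smallest $L_1$-distance large. We bound the largest Euclidean distance.

The function $\psi(t)=\frac14-\|t\|$ has the absolutely convergent expansion
\[
\psi(t)=\frac1{\pi^2}\sum_{r\in\mathbb Z,\ r\text{ odd}}\frac{e^{2\pi\mathrm{i}rt}}{r^2}.
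\]
Therefore, for all integers $a$ and $b$,
\[
\sum_{j=0}^{p-1}\psi\Big(\frac{aj}p\Big)\psi\Big(\frac{bj}p\Big)=\frac p{\pi^4}\sum_{\substack{r,s\text{ odd}\\ p\,\mid\, ra+sb}}\frac1{r^2s^2}\ge0.
\]
For $1\le a\le k$ we also have
\[
\sum_{j=0}^{p-1}\psi\Big(\frac{aj}p\Big)^2=\frac p{16}-\sum_{j=1}^k\frac jp+2\sum_{j=1}^k\frac{j^2}{p^2}=\frac{p^2+2}{48p}.
\]
It follows that
\[
|z(a)-z(b)|^2=\frac{p^2}2\sum_{j=0}^{p-1}\Big(\psi\Big(\frac{aj}p\Big)-\psi\Big(\frac{bj}p\Big)\Big)^2\le\frac{p(p^2+2)}{48}.
\]
By Proposition \ref{array}(4), applied to the constant sequence $L$,
\[
\ell_k^2\le\frac{p(p^2+2)}{48(k-1)^2}=\frac k6+1-\frac{20k^2-98k+45}{48(k-1)^2}<\frac k6+1,
\]
where the last step uses $k\ge5$.

By Vinogradov's theorem \cite{Vinogradov}, every sufficiently large odd number is a sum of three odd primes. Applying this to $2k+3$, we can write every large $k$ as $k_1+k_2+k_3$ with each $2k_i+1$ prime. Part 3 then gives $\ell_k^2\le k/6+3$.
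\end{proof}

\begin{ex}
For $k=5$, the array in the last proof consists of
\[
(0,1,2,3,4),\ (1,3,4,2,0),\ (2,4,1,0,3),\ (3,2,0,4,1),\ (4,0,3,1,2).
\]
Its squared distances are $24$ and $26$. The support of its array copula therefore has length at most $\sqrt{26}/4<1.28$, whereas the diagonal has length $\sqrt5>2.23$.
\end{ex}

\begin{rem}
For $d=1$ and large $k$, Theorems \ref{main}, \ref{lendiam} and \ref{values} place the best constant of the projection inequality in $\R^k$ between $6k/(k+18)$ and $6k/(k+1)$. We have not found the exact value of $\ell_k$ for any $k\ge4$, and we do not know whether $\ell_4=1$.
\end{rem}

A typical bivariate copula is mutually completely dependent and has full support \cite{DT}. The next result shows that the mass of a typical copula nevertheless lies on a set that is as short as possible. A Borel set is called \emph{purely unrectifiable} if all its rectifiable Borel subsets have length zero.

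\begin{cor}
Let $k\ge2$. The $k$-copulas whose supports have length $\ell_k$ are dense. For every $C$ in a dense $G_\delta$ set of $k$-copulas, $V_C$ is normalized length measure on a purely unrectifiable Borel set of length $\ell_k$.
\end{cor}

\begin{proof}
Let $X$ be distributed according to the copula of Theorem \ref{lendiam}(2). Given a copula $C$, take $L_q$ from Lemma \ref{ranks}, and let $Z_q$ be uniform on $L_q$ and independent of $X$. Then $(Z_q+X)/q$ has uniform margins, and its law converges weakly to $V_C$. Its support is a union of $q$ sets of length $\ell_k/q$, so it has length $\ell_k$ by Theorem \ref{lendiam}(1). This proves density.

Let $\mathcal U_n$ consist of the copulas $C$ for which there are countably many open sets, each of diameter less than $1/n$, whose diameters add up to less than $\ell_k+1/n$ and whose union $O_n$ satisfies $V_C(O_n)>1-2^{-n}$. By the portmanteau theorem, $\mathcal U_n$ is open. It contains every copula whose support has length $\ell_k$. Hence $\bigcap_n\mathcal U_n$ is a dense $G_\delta$ set.

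For $C$ in this set, put $A=\bigcup_m\bigcap_{n\ge m}O_n$. By the Borel--Cantelli lemma, $V_C(A)=1$. The sets $\bigcap_{n\ge m}O_n$ increase with $m$ and have length at most $\ell_k$. By Theorem \ref{lendiam}, $A$ has length $\ell_k$ and $V_C$ is normalized length measure on $A$.

Finally, let $R\subseteq A$ be a rectifiable Borel set. Each of its projections to an axis has measure at least $V_C(R)=\HH^1(R)/\ell_k$. So \eqref{eq:rect} gives $k\,\HH^1(R)^2\le\ell_k^2\,\HH^1(R)^2$. Parts 1 and 3 of Theorem \ref{values} give $\ell_k^2\le\lceil k/3\rceil<k$. Thus $\HH^1(R)=0$.
\end{proof}

\section{Proof of basic properties of array copulas}

We now prove Proposition \ref{array}. Put $Q_0=1$. We use the telescoping identity
\begin{equation}\label{eq:tail}
\sum_{m>n}\frac{q_m-1}{Q_m}=\frac1{Q_n}\qquad(n\ge0).
\end{equation}

\begin{proof}
1. Let $|I|=d$. By the definition of an array, $\pi_I(Z_m)$ is uniform on $\{0,\dots,q_m-1\}^d$. Hence $\sum_{m\le n}\pi_I(Z_m)/Q_m$ is uniform on the grid $\{0,1/Q_n,\dots,(Q_n-1)/Q_n\}^d$. Letting $n\to\infty$ shows that $\pi_I(X)$ is uniform on $[0,1]^d$.

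2. Almost surely every $X_i$ is irrational. In that case \eqref{eq:tail} shows that the $i$-th entry of $Z_n$ is $\lfloor Q_nX_i\rfloor-q_n\lfloor Q_{n-1}X_i\rfloor$. If $|I|=d$, then $\pi_I$ is injective on $L_n$. So each $Z_n$, and hence $X$, is almost surely a Borel function of $\pi_I(X)$.

3. The map $(z_n)\mapsto\sum_nz_n/Q_n$ is continuous on the compact space $\prod_nL_n$, and the law of $(Z_n)$ has full support in this space. So the support of the image measure is the range of the map.

4. Suppose that two sequences $(z_m)$ and $(z_m')$ in $\prod_mL_m$ agree for $m\le n$. By \eqref{eq:tail},
\begin{equation}\label{eq:piece}
\Big|\sum_m\frac{z_m-z_m'}{Q_m}\Big|\le\sum_{m>n}\Delta(L_m)\frac{q_m-1}{Q_m}\le\frac1{Q_n}\sup_{m>n}\Delta(L_m).
\end{equation}
The case $n=0$ is the assertion.

5. There are $Q_n^d$ choices of $(z_1,\dots,z_n)$. By part 3 and \eqref{eq:piece}, $\supp C$ is therefore covered by $Q_n^d$ sets of diameter at most $Q_n^{-1}\sup_{m>n}\Delta(L_m)$. These diameters tend to $0$, since every spread is at most $\sqrt k$. Their $d$-th powers add up to at most $\sup_{m>n}\Delta(L_m)^d$. Let $n\to\infty$.
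\end{proof}

\end{document}
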